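# Optimal Single-Peaked Poisson Population Codes Break Symmetry at Short Decoding Times

Claude

*Autonomous unpublished manuscript*

**Keywords:** Population Coding, Neurometric Function, Ideal Observer, Poisson Noise, Symmetry Breaking

## Abstract

Ideal observer studies of rapid population coding usually optimize the width of a fixed tuning function and keep the preferred stimuli evenly spaced. Here we optimize over all single-peaked tuning functions, chosen separately for each of $N$ independent Poisson neurons. The neurons encode a uniformly distributed angle with rates between a positive baseline and a fixed maximum. In the limit of short decoding time $T$ and large $NT$, we find the smallest integrated discrimination error in closed form, together with a code that attains it. The problem is rotation invariant, but this code has box-shaped tuning functions with clustered preferred stimuli. Every homogeneous population is strictly worse, by at least 30% for rates between 5 and 50 Hz. In the same limit we find the best homogeneous population for mean squared reconstruction error and show that the clustered code beats it too. For all $N\ge2$ and all $T$, the clustered code is Fisher-optimal and within a constant factor of the optimum in both tasks. For large populations of two-level neurons with arbitrary independent noise, we obtain the optimal discrimination error at any fixed decoding time, and a necessary and sufficient condition for symmetry breaking. The sharp reconstruction constant over inhomogeneous populations remains open.

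## Introduction

A theory of optimal population coding should say how accurately a given number of neurons can represent a stimulus in a given time, and which tuning functions achieve that accuracy. The classical answers maximize Fisher information (1, 2). They can be badly wrong when few spikes are available, because Fisher information ignores confusions between distant stimuli (3–5).

Berens et al. (5) proposed to judge a code by its neurometric function, the error of an ideal observer as a function of the difference between two stimuli. The area under this function is the integrated minimum discrimination error (IMDE). They found numerically that the IMDE and the minimum mean squared error (MMSE) favor similar tuning widths, which depend strongly on decoding time. They also showed that Fisher-optimal widths leave a pedestal of errors in coarse discrimination.

Their analysis, like others (4, 6), compares shifted copies of one bell-shaped function. Even spacing of these copies seems harmless when all stimuli are equally likely, and efficient coding theory predicts it in that case (7). Such comparisons leave open how small the error can be when shape and placement are free.

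We solve this problem for the IMDE of single-peaked Poisson neurons at short decoding times. First, we derive a lower bound that holds for arbitrary tuning functions and show that it is asymptotically attained. Second, we prove that even spacing is strictly suboptimal for both discrimination and reconstruction. Third, we show that one fixed code is within a constant factor of the optimum at all decoding times. All proofs are in the Supporting Information (SI).

## Results

### Two codes with the same Fisher information

We consider $N\ge2$ independent Poisson neurons with tuning functions $f_i(\theta)\in[\lambda_0,\lambda_1]$, where $0<\lambda_0<\lambda_1$ (see Materials and Methods). A population is *homogeneous* if $f_i(\theta)=f(\theta-2\pi i/N)$. The *few-spike limit* is $T\to0$ and $NT\to\infty$, at any relative speed and with $\lambda_0,\lambda_1$ fixed. In this limit each neuron rarely fires, while the population is highly informative.

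Put $x=N\theta/\pi$. Let $g$ be the $2N$-periodic trapezoid that rises linearly from 0 to 1 on $[0,1]$, equals 1 on $[1,N]$, falls linearly on $[N,N+1]$ and vanishes on $[N+1,2N]$. For $i=0,\dots,N-1$ define

$$\sqrt{f_i(\theta)}=\sqrt{\lambda_0}+\big(\sqrt{\lambda_1}-\sqrt{\lambda_0}\big)\,g(x-x_i).\tag{1}$$

The *evenly spaced code* has $x_i=2i$ and is homogeneous. The *clustered code* has $x_i=i$, so its preferred stimuli cover half of the circle. As the stimulus rotates, its neurons switch on one after another and then switch off in the same order, as in a Johnson counter. Neither code depends on $T$.

For odd $N$, the two codes differ only by the replacement $g\to1-g$ in every second neuron. They therefore have the same Fisher information, and the same Bhattacharyya distance for every pair of stimuli.

### A bound for arbitrary tuning functions

Write $\delta=\lambda_1-\lambda_0$ and $\ell=\log(\lambda_1/\lambda_0)$, and let

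$$\psi(z)=z\lambda_1+(1-z)\lambda_0-\lambda_1^z\lambda_0^{1-z}.$$

Unless another argument is shown, $\psi$ is evaluated at $z=\frac12+it$, and $A=\operatorname{Re}\psi>0$. Brackets $\langle\cdot\rangle$ denote the average over $t$ with the Cauchy density $1/[2\pi(\frac14+t^2)]$.

**Theorem 1.** *Let the tuning functions take values in $[\lambda_0,\lambda_1]$, with any number of peaks. Let $\Lambda$ be $T/\delta$ times the sum of their total variations. For all $N$ and $T$,*

$$\mathrm{IMDE}\ge\frac\pi2F(\Lambda),\qquad F(\Lambda)=\left\langle\frac{1}{1+\Lambda|\psi|^2/(2A)}\right\rangle.\tag{2}$$

Fisher information depends on squared slopes, whereas this bound depends on absolute slopes. For single-peaked neurons $\Lambda\le2NT$, however steep the tuning functions are.

### Optimal code for discrimination

Set $D=\delta-\lambda_0\ell$ and

$$c_*=\frac1D+\frac{\lambda_0\ell^2}{2D^2},\qquad c_{\rm h}=\frac{2(\lambda_0+\lambda_1)}{\delta^2}.\tag{3}$$

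**Theorem 2.** *In the few-spike limit,*

$$\inf_{\text{single-peaked}}\mathrm{IMDE}\sim\frac{\pi c_*}{2NT},\qquad \inf_{\substack{\text{single-peaked,}\\ \text{homogeneous}}}\mathrm{IMDE}\sim\frac{\pi c_{\rm h}}{2NT}.$$

*The clustered code attains the first value asymptotically, and the evenly spaced code attains the second. Moreover, $c_*<c_{\rm h}$ for all $0<\lambda_0<\lambda_1$.*

For the rates of 5 and 50 Hz used in ref. 5, $c_{\rm h}/c_*\approx1.303$. The ratio tends to 2 as the baseline tends to zero.

Zero baseline also shows where the advantage comes from. Suppose $n$ neurons distinguish two stimuli. If all of them prefer the same stimulus, an error requires all $n$ to stay silent while being driven, and has probability $\frac12e^{-nT\lambda_1}$. If half of them prefer each stimulus, the error is $\frac12e^{-nT\lambda_1/2}$. Homogeneity forces the second arrangement, since rising and falling flanks must balance everywhere. The lower bound with $c_{\rm h}$ in fact holds for every single-peaked population whose summed rate is independent of the stimulus.

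Two complements are proved in the SI. The optimum $c_*$ can also be reached with several clusters of narrower boxes, so it is unaffected by any fixed mean-rate budget above baseline. In contrast, the bell-shaped family of ref. 5, with exponent at least one, loses a factor of order $\sqrt{\log NT}$ or more at every width.

### Symmetry breaking in the reconstruction task

For a function $\Psi_t$ of $t$, define

$$m[\Psi]=\frac\pi2\int\frac{\frac14+t^2}{\cosh^2\pi t}\,\frac{dt}{\Psi_t^2}+\frac\pi4\iint\frac{t-t'}{\sinh\pi(t-t')}\,\frac{dt\,dt'}{\cosh\pi t\,\cosh\pi t'\;\Psi_t\Psi_{t'}}.\tag{4}$$

Both $m[\psi]$ and $m[A]$ are real.

**Theorem 3.** *In the few-spike limit, the smallest MMSE of a homogeneous single-peaked population is asymptotic to $(\pi/NT)^2\,m[A]$, and the evenly spaced code attains it. The clustered code satisfies*

$$\limsup\,(NT/\pi)^2\,\mathrm{MMSE}\le m[\psi]<m[A].$$

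Thus one homogeneous code is best in its class for both tasks, and the clustered code beats it in both. Optimal discrimination also forces accurate reconstruction on most trials.

**Theorem 4.** *Take any sequence of single-peaked populations with $\mathrm{IMDE}\sim\pi c_*/(2NT)$ in the few-spike limit. If $\hat\theta$ is drawn from the posterior, then $NT|\hat\theta-\theta|$ is bounded in probability.*

### Dependence on decoding time

**Theorem 5.** *Let $\varepsilon_{N,T}=1/(1+N\min\{T,\sqrt T\})$. There are constants $c,C>0$, depending only on $\lambda_0$ and $\lambda_1$, such that for all $N\ge2$ and $T>0$:*

1. *Every single-peaked population has $\mathrm{IMDE}\ge c\,\varepsilon_{N,T}$ and $\mathrm{MMSE}\ge c\,\varepsilon_{N,T}^2$.*
2. *The clustered code has $\mathrm{IMDE}\le C\varepsilon_{N,T}$ and $\mathrm{MMSE}\le C\varepsilon_{N,T}^2$.*
3. *The clustered code minimizes the average inverse Fisher information among single-peaked populations with absolutely continuous tuning functions.*

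### Dependence on the noise model

In a *two-level population*, neurons respond independently, each with distribution $P_1$ when the stimulus lies in its own arc and $P_0$ otherwise. Any $P_0\ne P_1$ is allowed, so the noise model and decoding time are arbitrary. With densities $p_0,p_1$, put $M=\int p_1^{z}p_0^{1-z}$ at $z=\frac12+it$.

**Theorem 6.** *For two-level populations with fixed $P_0\neq P_1$, as $N\to\infty$,*

$$\inf\mathrm{IMDE}\sim\frac{\pi}{4N}\left\langle\frac{1-|M|^2}{|1-M|^2}\right\rangle,\qquad\inf_{\text{homogeneous}}\mathrm{IMDE}\sim\frac{\pi}{4N}\left\langle\frac{|1+M|^2}{1-|M|^2}\right\rangle.$$

*The two constants are equal if and only if $\log(p_1/p_0)$ is symmetric about zero under the measure with density $\sqrt{p_0p_1}$. For neurons with binary responses, the first formula is also the optimum over all single-peaked spike probabilities between the two levels.*

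For two-level neurons, homogeneity therefore costs nothing asymptotically under additive Gaussian noise. It is strictly suboptimal under Poisson noise and under Gaussian noise with unequal variances, because the log-likelihood ratio is then bounded on one side only.

## Discussion

We determined the best discrimination performance of single-peaked Poisson populations in the few-spike limit. Reaching it requires giving up homogeneity, even though all stimuli are equally likely. Fisher information and the Bhattacharyya distance cannot detect this advantage.

The results support the agreement between discrimination and reconstruction reported by Berens et al. (5), and they qualify the dependence on decoding time. In a bell-shaped family, one parameter sets both the steepness of the flanks and the number of active neurons. Fine discrimination then competes with coarse discrimination. When the two properties can be chosen separately, adapting to the decoding time gains at most a constant factor.

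Several ingredients have precedents. Bethge et al. studied Fisher-optimal codes with non-overlapping dynamic ranges and found binary tuning advantageous at short times (3, 8). Part 3 of Theorem 5 follows their reasoning. Ost and Reynaud-Bouret (9) obtained discrimination times for two-level place cells up to constant factors. Kim et al. (6) found a logarithmic loss for bell-shaped codes by heuristic and numerical arguments. Clustered preferred stimuli arise from Fisher information for nonuniform stimulus distributions (10). For monotone tuning, the maximal mutual information does not depend on the proportions of ON and OFF cells (11, 12), but the general result in ref. 12 assumes that all OFF thresholds lie below all ON thresholds. Our contribution is a sharp bound over all shapes and placements, and the strict gap between the optimum and all homogeneous populations.

The analysis concerns one stimulus dimension and independent neurons. The lower bounds over all single-peaked populations extend to shared noise that is independent of the stimulus, provided the population satisfies our assumptions conditionally on that noise. This follows by revealing the noise to the observer. We have not shown that the clustered code has the best reconstruction constant among inhomogeneous populations. For graded Poisson tuning at fixed $T$, we determine the optimum only up to a constant factor.

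## Materials and Methods

### Population model

The stimulus $\theta$ is uniform on the circle of length $2\pi$. Given $\theta$, the counts $r_i$ are independent Poisson variables with means $Tf_i(\theta)$. A tuning function is *single-peaked* if every set $\{f_i>y\}$ is an arc, possibly empty or the whole circle. Plateaus, jumps and asymmetry are allowed. Each such function is an average of two-level functions,

$$f_i=\int_0^1f_{i,u}\,du,\qquad f_{i,u}=\lambda_0+\delta\,\mathbf 1\{f_i>\lambda_0+\delta u\},\tag{5}$$

and so has total variation at most $2\delta$.

### Error measures

The overlap of two response distributions is

$$k(\theta,\theta')=\sum_{\mathbf r}\min\{p(\mathbf r|\theta),p(\mathbf r|\theta')\},$$

and the minimum discrimination error is $k/2$. Following ref. 5, the IMDE integrates this error over stimulus differences in $[0,\pi]$ and averages over the reference stimulus. Equivalently,

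$$\mathrm{IMDE}=\frac\pi2\,\mathrm Ek(\theta,\theta')$$

for independent uniform $\theta,\theta'$. The MMSE is the infimum of $\mathrm E|\hat\theta-\theta|^2$ over estimators, with distance measured along the circle. Fisher information is $J(\theta)=4T\sum_i[(\sqrt{f_i})'(\theta)]^2$.

## References

1. Seung HS, Sompolinsky H (1993) Simple models for reading neuronal population codes. *PNAS* 90:10749–10753.
2. Zhang K, Sejnowski TJ (1999) Neuronal tuning: to sharpen or broaden? *Neural Computation* 11:75–84.
3. Bethge M, Rotermund D, Pawelzik K (2002) Optimal short-term population coding: when Fisher information fails. *Neural Computation* 14:2317–2351.
4. Yaeli S, Meir R (2010) Error-based analysis of optimal tuning functions explains phenomena observed in sensory neurons. *Front Comput Neurosci* 4:130.
5. Berens P, Ecker AS, Gerwinn S, Tolias AS, Bethge M (2011) Optimal population coding, revisited. Published as: Reassessing optimal neural population codes with neurometric functions. *PNAS* 108:4423–4428.
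6. Kim JHJ, Fiete I, Schwab DJ (2020) Superlinear precision and memory in simple population codes. arXiv:2008.00629.
7. Ganguli D, Simoncelli EP (2014) Efficient sensory encoding and Bayesian inference with heterogeneous neural populations. *Neural Computation* 26:2103–2134.
8. Bethge M, Rotermund D, Pawelzik K (2002) Binary tuning is optimal for neural rate coding with high temporal resolution. *Advances in Neural Information Processing Systems* 15:205–212.
9. Ost G, Reynaud-Bouret P (2022) Neural coding as a statistical testing problem. arXiv:2209.00950.
10. Harper NS, McAlpine D (2004) Optimal neural population coding of an auditory spatial cue. *Nature* 430:682–686.
11. Gjorgjieva J, Meister M, Sompolinsky H (2019) Functional diversity among sensory neurons from efficient coding principles. *PLoS Comput Biol* 15:e1007476.
12. Shao S, Meister M, Gjorgjieva J (2023) Efficient population coding of sensory stimuli. *Phys Rev Research* 5:043205.
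13. Leinster T (2013) The magnitude of metric spaces. *Documenta Mathematica* 18:857–905.
14. Ibragimov IA, Has'minskii RZ (1981) *Statistical Estimation: Asymptotic Theory* (Springer).
15. Dachian S (2009) On limiting likelihood ratio processes of some change-point type statistical models. arXiv:0907.0440.
16. Rubin H, Song KS (1995) Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise. *Ann Statist* 23:732–739.
17. Bertoin J, Yor M (2005) Exponential functionals of Lévy processes. *Probability Surveys* 2:191–212.

---

# Supporting Information

Throughout, $c$ and $C$ are positive constants depending only on $\lambda_0,\lambda_1$. We write $L=2NT$ and $a_0=\frac12(\sqrt{\lambda_1}-\sqrt{\lambda_0})^2$. On the line $z=\frac12+it$,

$$A=\tfrac12(\lambda_0+\lambda_1)-\sqrt{\lambda_0\lambda_1}\cos\ell t\in[a_0,C],\qquad\operatorname{Im}\psi=\delta t-\sqrt{\lambda_0\lambda_1}\sin\ell t.$$

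Since $\delta>\ell\sqrt{\lambda_0\lambda_1}$, we have $|\psi|>A$ for $t\ne0$.

## SI Methods 1: The overlap as a Cauchy average

The identity $\langle e^{itv}\rangle=e^{-|v|/2}$ gives $\min(x,y)=\langle x^zy^{1-z}\rangle$. The overlap of two densities $p,p'$ is therefore $\langle\int p^zp'^{\,1-z}\rangle$. The inner integral factorizes over independent neurons.

Consider two Poisson cells observed for times $a$ and $b$. Between two stimuli, the rate of the first changes from $\lambda_0$ to $\lambda_1$, and that of the second from $\lambda_1$ to $\lambda_0$. The overlap is

$$\kappa(a,b)=\big\langle e^{-a\psi-b\bar\psi}\big\rangle.\tag{S1}$$

Stimulus-independent processing of a response cannot decrease the overlap. In particular, $\kappa$ is nonincreasing in each argument.

## SI Methods 2: An inequality for chains

For positive $M_j$, the next bound corresponds to the magnitude of a finite subset of the line (13). We need complex factors, whose phases record whether a neuron switches on or off.

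**Lemma 1.** *Let $|M_j|<1$ for $j=1,\dots,n$. Let $G$ be the Hermitian matrix with $G_{ii}=1$ and $G_{ij}=M_{i+1}\cdots M_j$ for $0\le i<j\le n$. For every probability vector $\mu$,*

$$\sum_{i,j}\mu_i\mu_jG_{ij}\ge\Big(1+\sum_{j=1}^n\frac{|1-M_j|^2}{1-|M_j|^2}\Big)^{-1}.$$

*Proof.* Take orthonormal vectors $e_0,\dots,e_n$. Set $\xi_0=e_0$ and $\xi_j=M_j\xi_{j-1}+\sqrt{1-|M_j|^2}\,e_j$. These vectors have Gram matrix $G$. Define a linear functional by $\varphi(e_0)=1$ and $\varphi(e_j)=(1-M_j)/\sqrt{1-|M_j|^2}$. By induction, $\varphi(\xi_j)=1$ for every $j$. Hence $1\le\|\varphi\|^2\,\|\sum_j\mu_j\xi_j\|^2$. ∎

The bound is unchanged when any factor is replaced by its conjugate. It therefore covers all arrangements of rising and falling flanks at once.

## SI Methods 3: Two change-point models

We use two auxiliary models of a classical type (14, 15), each with parameter $s\in\mathbb R$.

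- In model I we observe a Poisson process on the line, with rate $\lambda_1$ to the left of $s$ and $\lambda_0$ to the right. Put $\Psi=\psi$.
- In model II we observe two independent processes, with left and right rates $(\lambda_1/2,\lambda_0/2)$ and $(\lambda_0/2,\lambda_1/2)$. Put $\Psi(z)=\frac12[\psi(z)+\psi(1-z)]$, which equals $A$ on $\operatorname{Re}z=\frac12$.

In both models, $\operatorname{Re}\Psi(z)\ge\Psi(\operatorname{Re}z)>0$ for $0<\operatorname{Re}z<1$. The Pitman estimator is the posterior mean under the flat prior. Its mean squared error $m$ does not depend on $s$. Rubin and Song (16) computed the analogous constant for Brownian noise. We derive the expression needed here from the moment recursion for exponential functionals (17).

**Lemma 2.** *In both models $m=m[\Psi]$. If $b(R)$ is the MMSE for $s$ uniform on $[0,R]$, then $\liminf_{R\to\infty}b(R)\ge m$.*

*Proof.* Work under $s=0$, and let $X_u$ be the log-likelihood ratio of $u$ against 0. Its two halves are independent Lévy processes, and for $u\ge0$,

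$$\mathrm Ee^{zX_u}=e^{-u\Psi(z)},\qquad\mathrm Ee^{zX_{-u}}=e^{-u\Psi(1-z)}.$$

Define

$$Z_\pm=\int_0^\infty e^{X_{\pm u}}du,\qquad Z=Z_++Z_-,\qquad W=\int_0^\infty ue^{X_u}du,$$

$$\alpha(z)=\mathrm EZ_+^z,\qquad\beta(z)=\mathrm EZ_-^z,\qquad\gamma(z)=\mathrm E[WZ_+^{z-1}].$$

*Finiteness.* Let $Y_n=\int_n^{n+1}e^{X_u}du$. The variable $Y_0$ has moments of all real orders, and $Y_n$ is $e^{X_n}$ times an independent copy of $Y_0$. For $0<x<1$,

$$Z_+^x\le\sum_nY_n^x,\qquad WZ_+^{x-1}\le\sum_n(n+1)Y_n^x.$$

For $x\le0$,

$$Z_+^x\le Y_0^x,\qquad WZ_+^{x-1}\le Y_0^{x-1/2}\sum_n(n+1)Y_n^{1/2}.$$

All these bounds have finite expectation by independence of increments. The same applies to $Z_-$. Thus $\alpha,\beta,\gamma$ are analytic for $|\operatorname{Re}z|<1$ and bounded on closed substrips.

*Translation invariance.* Let $\rho(u)=e^{X_u}/Z$ be the posterior density. For a nonnegative functional $\Phi$, changing the true parameter to $u$ and translating back gives

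$$\mathrm E[\rho(u)\Phi(\rho(u+\cdot))]=\mathrm E[\rho(-u)\Phi(\rho)].$$

Integrating over $u$,

$$\mathrm E\Phi(\rho)=\mathrm E\int\rho(u)\,\Phi(\rho(u+\cdot))\,du.$$

We use this identity three times. Functions of $\int_{-\infty}^0\rho$ show that $Z_-/Z$ is uniform on $(0,1)$, so

$$\alpha(z)\beta(-z)=\frac{\pi z}{\sin\pi z},\qquad|\operatorname{Re}z|<1.\tag{S2}$$

The squared mean of $\rho$ gives $m=\mathrm E\operatorname{Var}\rho$. Finally, $\Phi=WZ_-/Z=\rho(0)^{-1}\int_{v<0}\rho(v)\int_{w>0}w\rho(w)$ gives

$$\mathrm E\frac{WZ_-}{Z}=\mathrm E\iiint_{v<u<w}(w-u)\rho(v)\rho(w)\,dv\,du\,dw=\tfrac12\,\mathrm E\operatorname{Var}\rho.$$

Insert $1/(1+y)=\frac12\int y^{z-1}\operatorname{sech}\pi t\,dt$ with $y=Z_+/Z_-$ and $z=\frac12+it$. By Fubini's theorem,

$$m=\int\gamma(z)\beta(1-z)\operatorname{sech}\pi t\,dt.\tag{S3}$$

*Recursion.* The pair $Z_u=\int_u^\infty e^{X_v}dv$, $W_u=\int_u^\infty(v-u)e^{X_v}dv$ equals $e^{X_u}$ times an independent copy of $(Z_+,W)$. Differentiating $\mathrm EZ_u^z$ and $\mathrm E[W_uZ_u^{z-1}]$ in $u$ yields, for $0<\operatorname{Re}z<1$,

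$$\Psi(z)\alpha(z)=z\alpha(z-1),\qquad\Psi(z)\gamma(z)=\alpha(z)+(z-1)\gamma(z-1).$$

Put $H(z)=z\gamma(z)/\alpha(z)$. Then $H(0)=0$ and $H(z)-H(z-1)=z/\Psi(z)$. By eq. S2, $H$ is analytic for $|\operatorname{Re}z|<1$ and is $O(e^{\pi|\operatorname{Im}z|})$ on closed substrips. Applying eq. S2 at $z-1$ turns eq. S3 into

$$m=\pi\int\frac{(1-z)H(z)}{\Psi(z)\cosh^2\pi t}\,dt.\tag{S4}$$

*Solving the recursion.* Fix $z=\frac12+it$. The function

$$K(z')=\frac{\pi\sin\pi z}{\sin\pi(z'-z)\,\sin\pi z'}$$

has period 1 and decays like $e^{-2\pi|\operatorname{Im}z'|}$. In the strip $-\frac14<\operatorname{Re}z'<\frac34$, the only residue of $HK$ is $H(z)$, at $z'=z$. Hence

$$H(z)=\frac1{2\pi i}\int_{\operatorname{Re}z'=3/4}\frac{z'K(z')}{\Psi(z')}\,dz'.$$

Moving the contour to $z'=\frac12+it'$ gives a half residue and a principal value:

$$H(z)=\frac{z}{2\Psi(z)}+\frac{\cosh\pi t}{2}\;\mathrm{PV}\!\!\int\frac{z'\operatorname{sech}\pi t'}{i\,\Psi(z')\sinh\pi(t'-t)}\,dt'.$$

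The truncated integrals are uniformly bounded, because $z'\operatorname{sech}(\pi t')/\Psi(z')$ is bounded and Lipschitz. We may therefore substitute into eq. S4 and symmetrize in $t,t'$. Since $(1-z)z'-(1-z')z=i(t'-t)$, the result is eq. 4.

For the last claim, consider $s\in[\sqrt R,R-\sqrt R]$. The error of the Bayes estimator is distributed as the mean of $\rho$ conditioned on $[-s,R-s]$. This converges almost surely to the mean of $\rho$, uniformly in such $s$. Fatou's lemma completes the proof. ∎

## SI Text

We first collect elementary estimates and then prove Theorems 1–6 in order.

### Preliminary remarks

It is convenient to measure stimuli by $s=Tx=NT\theta/\pi$, on a circle of length $L$.

Let $d^2(\theta,\theta')=T\sum_i(\sqrt{f_i(\theta)}-\sqrt{f_i(\theta')})^2$. The Bhattacharyya coefficient is $e^{-d^2/2}$, so

$$\tfrac12e^{-d^2}\le k\le e^{-d^2/2}.\tag{S5}$$

Next, let $S=\sum_{\mathbf r}\sup_\theta p(\mathbf r|\theta)$. For finitely many ordered stimuli, the sum of the maxima is at most one plus the sum of the total variation distances between neighbors. Each neuron contributes at most $\min\{T|\Delta f_i|,\sqrt T|\Delta\sqrt{f_i}|\}$ to such a distance. For single-peaked populations it follows that

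$$S\le1+\min\{\delta L,\;CN\sqrt T\}.\tag{S6}$$

Now consider the codes of eq. 1 and two stimuli at distance $x\le N$. Counting the flanks between them shows that at least $x-3$ neurons switch completely between $\lambda_0$ and $\lambda_1$, and at most $x+3$ change at all. In the evenly spaced code, at least $(x-3)/2$ switch completely in each direction. In the clustered code, all switch in the same direction unless the connecting arc contains one of the two *junctions* $\theta=0,\pi$.

**Lemma 3.** *Let $h=\pi/(N\min\{T,\sqrt T\})$. For the clustered code at any $T$, and the evenly spaced code at $T\le1$, stimuli at distance $yh$ have overlap at most $Ce^{-cy}$. There is also an estimator with $\Pr(|\hat\theta-\theta|>yh)\le Ce^{-cy}$ for all $\theta$ and $y\geq0$.*

*Proof.* We claim that $d^2\ge cy-C$ at distance $yh$, and that $d^2\le C$ if $y\le1$. For $T\le1$ this follows from the counts above.

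For the clustered code and $T>1$, write $d^2=2a_0T\sum u_i^2$, where $u_i$ is the absolute change in $g(x-x_i)$. At distance $x=y/\sqrt T$ we have $\sum u_i^2\le x^2$. If the connecting arc meets both flanks of some neuron, the other $N-1\ge x/2$ neurons switch completely. Otherwise $\sum u_i=x$, with at most $x+2$ nonzero terms. Either way $\sum u_i^2\ge\min\{x,x^2\}/3$, which proves the claim. The overlap bound follows from eq. S5.

The estimation bound is trivial if $h>\pi$. Otherwise use maximum likelihood on $\lceil2\pi/h\rceil$ equally spaced points. If the stimulus is a grid point $\theta_0$, another point is chosen with probability at most $e^{-d^2/2}$. Summing gives an exponential tail. For $\theta$ within $h$ of $\theta_0$,

$$\sum_{\mathbf r}\frac{p(\mathbf r|\theta)^2}{p(\mathbf r|\theta_0)}\le e^{4\lambda_1d^2/\lambda_0}\le C.$$

The Cauchy–Schwarz inequality transfers the tail bound to $\theta$. ∎

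### Proof of Theorem 1

Fix two stimuli. Suppose a neuron has rates $\lambda_0+\delta u$ and $\lambda_0+\delta v$ for them, with $u<v$. Its count is the sum of two independent Poisson counts. The first comes from a cell that switches from $\lambda_0$ to $\lambda_1$ and is observed for time $T(v-u)$. The second has mean $T[u\lambda_1+(1-v)\lambda_0]$ under both stimuli. Decreasing rates are treated likewise. Cells that switch in the same direction can be pooled, since their summed count is sufficient. Therefore $k(\theta,\theta')\ge\kappa(a,b)$, where

$$a=\frac T\delta\sum_i\big(f_i(\theta')-f_i(\theta)\big)_+,\qquad b=\frac T\delta\sum_i\big(f_i(\theta)-f_i(\theta')\big)_+.$$

Take $\theta_1\le\dots\le\theta_n$, and let $a_l,b_l$ be these quantities for $(\theta_l,\theta_{l+1})$. Then $\sum_l(a_l+b_l)\le\Lambda$. Positive parts are subadditive and $\kappa$ is nonincreasing, so for $i<j$,

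$$k(\theta_i,\theta_j)\ge\kappa\Big(\sum_{i\le l<j}a_l,\;\sum_{i\le l<j}b_l\Big).\tag{S7}$$

Express the right side by eq. S1 and fix $t$. Split each factor $e^{-a_l\psi-b_l\bar\psi}$ into factors $e^{-\tau\psi}$ and $e^{-\tau\bar\psi}$ with small $\tau>0$. Each of these contributes

$$\frac{|1-e^{-\tau\psi}|^2}{1-e^{-2\tau A}}=\frac{\tau|\psi|^2}{2A}\,(1+O(\tau))$$

to the sum in Lemma 1. Apply the lemma with weight $1/n$ on each stimulus and zero weight on the inserted points. Letting $\tau\to0$ and then averaging over $t$ gives

$$n^{-2}\sum_{i,j}k(\theta_i,\theta_j)\ge F(\Lambda).$$

Finally, draw the stimuli independently, take expectations and let $n\to\infty$. This yields $\mathrm Ek\ge F(\Lambda)$. ∎

The argument applies to any stimulus distribution. If the distribution is supported on an arc, only the variation on that arc enters $\Lambda$.

### Proof of Theorem 2

*The constants.* We show that $\langle1/\psi\rangle=c_*$ and $\langle1/A\rangle=c_{\rm h}$. First,

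$$\Big\langle\frac1\psi\Big\rangle=\frac1{2\pi i}\int_{\operatorname{Re}z=1/2}\frac{dz}{z(1-z)\psi(z)},\qquad\psi(z)=z\Big(\delta-\lambda_0\int_0^\ell e^{zy}dy\Big).$$

For $\operatorname{Re}z\le\frac12$, the last bracket has modulus at least $\delta-\lambda_0\int_0^\ell e^{y/2}dy>0$. We can thus close the contour to the left, enclosing only the double pole at 0. There $\psi(z)=Dz-\frac12\lambda_0\ell^2z^2+\cdots$, and the residue is $c_*$.

Second, the Poisson kernel expansion gives $1/A=(2/\delta)\sum_{n\in\mathbb Z}e^{-\ell|n|/2}e^{in\ell t}$. Its average is $(2/\delta)\sum_ne^{-\ell|n|}=c_{\rm h}$. Since $\operatorname{Re}(1/\psi)=A/|\psi|^2<1/A$ for $t\ne0$, we obtain $c_*<c_{\rm h}$.

*Lower bounds.* Every single-peaked population has $\mathrm Ek\ge F(L)$. By monotone convergence,

$$LF(L)\to\langle2A/|\psi|^2\rangle=2c_*.$$

Next, let $\eta$ be $T/\delta$ times the range of the summed rate $\sum_if_i(\theta)$. The two arguments $a,b$ in eq. S7 differ by at most $\eta$, because their difference telescopes. Increasing both to $(a+b+\eta)/2$ gives $\kappa(a,b)\ge\langle e^{-A(a+b+\eta)}\rangle$. Repeating the proof of Theorem 1 with real factors $e^{-\tau A}$ gives

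$$\mathrm Ek\ge\Big\langle\frac{e^{-A\eta}}{1+LA/2}\Big\rangle.$$

This is asymptotic to $2c_{\rm h}/L$ whenever $\eta\to0$. When an arc is rotated, the number of equally spaced points it contains varies by at most one. By eq. 5, homogeneous single-peaked populations therefore have $\eta\le T$.

*Upper bounds.* The distance $s$ between two independent stimuli has density $2/L$ on $[0,L/2]$. Put $\bar s=(s-3T)_+$. For the evenly spaced code, $k\le\kappa(\bar s/2,\bar s/2)=\langle e^{-A\bar s}\rangle$. Integration gives $\mathrm Ek\le(2/L)(c_{\rm h}+3T)$.

For the clustered code, $k\le\kappa(\bar s,0)$ if the connecting arc contains no junction. Given $s$, it contains one with probability at most $2s/L$, and then $k\le e^{-a_0\bar s}$. Since $\int_0^\infty\kappa(s,0)\,ds=\langle1/\psi\rangle$,

$$\mathrm Ek\le\frac2L\big(c_*+3T+O(1/L)\big).$$

Multiplying all four bounds by $\pi/2$ proves the theorem. ∎

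*Narrow boxes.* Fix $q$ and divide the circle into $q$ equal sectors. In each, place a compressed clustered code of $\lfloor N/q\rfloor$ neurons that stay at baseline elsewhere. Leave the remaining neurons at baseline. Pairs within a sector contribute $(2c_*+o(1))/L$ to $\mathrm Ek$. For stimuli in different sectors, at $s$-distances $y,y'$ from the nearest sector boundaries, $k\le e^{-a_0(y+y'-2T)}$. These pairs contribute $O(q^2/L^2)$. The code is thus asymptotically optimal, and its mean rate is at most $\lambda_0+\delta/q$.

*Bell-shaped tuning.* Consider a homogeneous population with $f=\lambda_0+\delta e$, where $e(\theta)=\cos^{2\nu}(\theta/2)$ on $[-\pi,\pi]$ and $\nu\ge1$. Put $w=\nu^{-1/2}$ and $y=NTw$. Then $|e|+w|e'|\le C\exp(-\theta^2/16w^2)$. For $T\le1$, summing over neurons gives $d^2\le C(1+y)\min\{1,\Delta\theta^2/w^2\}$. By eq. S5,

$$NT\cdot\mathrm{IMDE}\ge c\max\Big\{NTe^{-Cy},\;\frac{y}{\sqrt{1+y}}\Big\}.$$

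For large $NT$ and every $y$, the right side is at least a constant times $\sqrt{\log NT}$.

### Proof of Theorem 3

We work in the coordinate $s$. Both kernels in eq. 4 are positive, and $|\psi|>A$ almost everywhere. Hence $m[\psi]<m[A]$. It remains to relate the populations to models I and II.

*Comparing populations.* Let $s$ lie in a bounded interval. For a density $\rho$ and a rate function $f$, define

$$\Gamma_\rho(f)=\frac{\operatorname{Cov}_\rho(s,f(s))^2}{\mathrm E_\rho f(s)}.$$

Here we allow populations indexed by a finite measure space, with spikes forming a Poisson process on that space and sums read as integrals.

Observing a population for a short time $\tau$ reduces the expected posterior variance by $\tau\sum_f\Gamma_\rho(f)+O(\tau^2)$, uniformly in $\rho$. Indeed, the reduction is the mean squared shift of the posterior mean. A single spike from $f$ has probability $\tau\mathrm E_\rho f\,(1+O(\tau))$ and shifts the mean by $\operatorname{Cov}_\rho(s,f)/\mathrm E_\rho f+O(\tau)$. Silence and multiple spikes contribute $O(\tau^2)$.

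Suppose a second population has total $\Gamma_\rho$ at least as large as the first, for every $\rho$. Then its MMSE is no larger. To see this, split the observation into $n$ time slices and replace the first population by the second in one slice at a time, conditioning on the other slices. Each replacement increases the MMSE by at most $O(n^{-2})$, and we let $n\to\infty$.

*Replacing neurons by steps.* Fix $R$, and take $L>4R$. Reveal to the observer an arc of length $R$ that contains $s$ at a uniformly random offset. This cannot increase the MMSE. Given the arc, $s$ is uniform on an interval $[0,R]$, and the optimal error is the expected posterior variance.

By eq. 5 and the Cauchy–Schwarz inequality, $\Gamma_\rho(f_i)\le\int_0^1\Gamma_\rho(f_{i,u})\,du$. On $[0,R]$, each $f_{i,u}$ has at most two edges. Replace it by one step function per edge, rising or falling between $\lambda_0$ and $\lambda_1$ at that edge. We claim that this does not decrease the total $\Gamma_\rho$.

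Center $s$ under $\rho$. A cell with rate $\lambda_1$ on a set $B$ and $\lambda_0$ elsewhere has

$$\Gamma_\rho=\frac{\delta^2\big(\int_Bs\rho\big)^2}{\lambda_0+\delta\rho(B)}=\delta^2\,\mathrm E_\rho[s|B]^2\,\frac{\rho(B)^2}{\lambda_0+\delta\rho(B)}.$$

Only cells with two edges need checking, and there are two cases.

- Suppose $B$ is a middle interval with $\mathrm E_\rho[s|B]\ge0$. Extending $B$ to the right endpoint cannot decrease its conditional mean or its mass, so the rising step alone dominates. If the conditional mean is negative, the falling step dominates.
- Suppose $B$ consists of two end intervals. Their contributions to $\int_Bs\rho$ have opposite signs, and each has mass at most $\rho(B)$. Again one step alone dominates.

This proves the claim.

*Lower bound for homogeneous populations.* For each level $u$, the rising edges form a lattice of spacing $2T$, and so do the falling edges. If a level has no edges, add such lattices, which can only help the observer. Each step is observed for time $T\,du$. The total observation time $\sigma(s)$ of rising steps with edges in $[0,s)$ therefore satisfies $|\sigma(s)-s/2|\le T$.

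Sorted by edge position, the spikes of these steps can be generated from a Poisson process with rate $\lambda_1$ to the left of $\sigma(s)$ and $\lambda_0$ to the right. Moving the change point to $s/2$ changes its law by at most $\delta T$ in total variation. Stretching the axis by 2 then gives the first process of model II. The falling steps give the second in the same way.

Every homogeneous single-peaked population thus has MMSE at least $b(R)-2\delta TR^2$, with $b$ taken from model II. Take the few-spike limit and then let $R\to\infty$. Lemma 2 gives the lower bound $m[A]$.

*Upper bounds.* Fix $\epsilon\in(0,1)$. Split the spikes at random into two independent samples, of durations $\epsilon T$ and $(1-\epsilon)T$. By Lemma 3, the first yields an estimate $\tilde s$ with $\Pr(|\tilde s-s|>y)\le Ce^{-c\epsilon y}$. Let $I=[\tilde s-R,\tilde s+R]$.

Assign a bin to each flank. In the clustered code, the bin is the flank itself and has length $T$. In the evenly spaced code, it is the interval of length $2T$ beginning with the flank, and rising and falling bins lie on separate copies of the line. For large $L$, the bins meeting $I$ belong to distinct neurons. Spread each such neuron's second-sample spikes uniformly over its bin. Outside these bins, simulate spikes at the rates implied by $s\in I$.

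Suppose that $s\in I$ and, for the clustered code, that $I$ contains no junction. For the evenly spaced code, the resulting intensities are those of model II multiplied by $1-\epsilon$, except in the bins containing $s$. For the clustered code, the same holds with model I or its mirror image. The discrepancy is at most $2\delta T$ in total variation. The Pitman estimator, projected onto $I$, therefore has conditional mean squared error at most

$$(1-\epsilon)^{-2}m[\Psi]+8\delta TR^2.$$

In the remaining cases the estimate is still taken in $I$. The event that $I$ contains both $s$ and a junction has probability at most $8R/L$, and the error on it is at most $2R$. If $s\notin I$, the error is at most $2|\tilde s-s|$, so this event contributes an amount that vanishes uniformly as $R\to\infty$. Take the few-spike limit, then $R\to\infty$, then $\epsilon\to0$. ∎

### Proof of Theorem 4

Fix $R$ and divide the circle into $n=\lceil L/R\rceil$ equal arcs. Apply Theorem 1 on each arc. Since $F$ is convex and decreasing,

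$$\mathrm E[k;\text{ same arc}]\ge F(L/n)/n.$$

By assumption $L\,\mathrm Ek\to2c_*$. Hence

$$\limsup L\,\mathrm E[k;\text{ different arcs}]\le2c_*-RF(R),$$

and the right side tends to zero as $R\to\infty$.

Let $\bar p$ be the marginal response distribution and fix $B>0$. Responses with $\sup_\theta p(\mathbf r|\theta)>BL\,\bar p(\mathbf r)$ have total probability at most $S/(BL)$. For all other responses,

$$\frac{p(\mathbf r|\theta)\,p(\mathbf r|\theta')}{\bar p(\mathbf r)}\le BL\min\{p(\mathbf r|\theta),p(\mathbf r|\theta')\}.$$

The left side is the joint density of the stimulus, the response and a posterior sample. Using eq. S6,

$$\limsup\Pr(\theta,\hat\theta\text{ lie in different arcs})\le\frac\delta B+B\big(2c_*-RF(R)\big).$$

This is arbitrarily small if first $B$ and then $R$ is large. Within one arc, $NT|\hat\theta-\theta|\le\pi R$. ∎

### Proof of Theorem 5

Write $p^*(\mathbf r)=\sup_\theta p(\mathbf r|\theta)$. Since $\min(p,p')\ge pp'/p^*$, the Cauchy–Schwarz inequality gives

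$$\mathrm Ek\ge\sum_{\mathbf r}\bar p^{\,2}/p^*\ge1/S.$$

Every estimator satisfies $\Pr(|\hat\theta-\theta|\le y)\le yS/\pi$. Choosing $y=\pi/(2S)$ gives $\mathrm{MMSE}\ge\pi^2/(8S^2)$. Part 1 now follows from eq. S6.

Part 2 follows by integrating the bounds of Lemma 3, together with the fact that both errors are bounded by constants.

For part 3, note that $\sqrt J\le2\sqrt T\sum_i|(\sqrt{f_i})'|$. Single-peakedness then gives

$$\mathrm E\sqrt J\le\frac{2N\sqrt T}{\pi}\big(\sqrt{\lambda_1}-\sqrt{\lambda_0}\big).$$

By Jensen's inequality, $\mathrm E[1/J]\ge(\mathrm E\sqrt J)^{-2}$. In the clustered code exactly one $\sqrt{f_i}$ changes at a time, at constant speed, so all these inequalities are equalities. ∎

### Proof of Theorem 6

Put $M_0=\int\sqrt{p_0p_1}$, so that $|M|\le M_0<1$. At most $2N$ edges divide $[0,2\pi)$ into consecutive intervals, some possibly empty. If $a$ rising and $b$ falling edges separate two stimuli, then $k\ge\langle M^a\bar M^b\rangle$, because at most $a$ neurons switch on and at most $b$ switch off. Equality holds if no neuron has both edges between the stimuli. Lemma 1 gives

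$$\mathrm Ek\ge\Big\langle\Big(1+2N\frac{|1-M|^2}{1-|M|^2}\Big)^{-1}\Big\rangle,$$

which proves the first lower bound.

The clustered code with sharp edges has $2N$ equal intervals. Intervals $n\le N$ steps apart have overlap at most $M_0^n$. Their overlap equals $\langle M^n\rangle$ unless a junction lies between them. Therefore

$$2N\,\mathrm Ek\to\Big\langle1+2\operatorname{Re}\frac{M}{1-M}\Big\rangle=\Big\langle\frac{1-|M|^2}{|1-M|^2}\Big\rangle.$$

In a homogeneous population with nontrivial arcs, rising and falling edges alternate. Coincident edges can be ordered accordingly. Intervals $n$ steps apart then have overlap at least $\kappa_n$, where

$$\kappa_n=\langle|M|^{|n|}\rangle\quad(n\text{ even}),\qquad\kappa_n=\langle|M|^{|n|-1}\operatorname{Re}M\rangle\quad(n\text{ odd}).$$

These numbers are overlaps and hence nonnegative. The matrix $(\kappa_{i-j})$ is positive semidefinite by the construction in Lemma 1. Summing the geometric series gives

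$$\Sigma=\sum_{n\in\mathbb Z}\kappa_n=\Big\langle\frac{|1+M|^2}{1-|M|^2}\Big\rangle.$$

Apply the Cauchy–Schwarz inequality for this matrix to the vector of interval probabilities and the indicator of $\{-R,\dots,2N+R\}$:

$$\Big(\sum_{|n|\le R}\kappa_n\Big)^2\le\mathrm Ek\cdot(2N+2R+1)\,\Sigma.$$

Letting $N\to\infty$ and then $R\to\infty$ gives $\liminf2N\,\mathrm Ek\ge\Sigma$. To attain this bound, use arcs of length $\pi j/N$, where $j\in\{N-1,N\}$ is odd. The intervals are then equal, and $k=\kappa_n$ at every distance $n<N$. At distance $N$ we have $k\le M_0^{N-2}$, so $2N\,\mathrm Ek\to\Sigma$.

The ratio of the two integrands in the theorem is $|1-M^2|^2/(1-|M|^2)^2\ge1$, with equality exactly when $M$ is real. As a function of $t$, $M$ is the Fourier transform of the distribution of $\log(p_1/p_0)$ under $\sqrt{p_0p_1}$. It is real for all $t$ exactly when that distribution is symmetric.

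Finally, a binary neuron with graded single-peaked spike probability is a two-level neuron whose level $u$ in eq. 5 is drawn uniformly at random. Revealing these levels cannot increase the discrimination error. The first lower bound therefore applies to graded binary neurons as well. ∎
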